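# Finite-Sample Analysis of Adaptive Quantile Recalibration Without Uniform Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Quantile Recalibration (AQR) corrects distribution shift by sending each test-time activation to the source activation of the same rank. Mehrbod et al. bounded its mean squared error under finite samples and a finite quantile grid. Their proof goes through the worst-case error and depends on the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We give a short proof that needs no uniform concentration. It uses a tail bound for a single sample quantile, obtained from one derivative, together with monotonicity and Markov's inequality. The theorem is recovered with its original constants and confidence level, for all sample and grid sizes, and under any dependence between the source and target samples.

## 1. Introduction

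Test-time adaptation aims to keep a trained network accurate when its inputs no longer follow the training distribution. AQR [1] does this by matching the quantiles of internal features to quantiles stored from the source domain. With exact distributions, this undoes any strictly increasing corruption of a neuron. In practice, both distributions are estimated and only finitely many quantiles are kept. The main theorem of [1] (Theorem 1, Appendix E) bounds the resulting mean squared error (MSE).

The difficult part of its proof is imported. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [3], in Massart's form [4], states that an empirical distribution function satisfies $\Pr(\|\widehat F_n-F\|_\infty>t)\le 2e^{-2nt^2}$. The usual elementary substitute, a union bound over a grid, adds a logarithm of the grid size and so proves a weaker theorem.

The MSE is an average, however, and we show that it can be bounded by averaging estimates made at one quantile level at a time. This note contributes the following:

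- A complete proof of the theorem that uses neither DKW nor any other cited concentration inequality.
- A slightly sharper bound, Eq. (7), which comes out of the same argument.

## 2. Related Work

The closest work is that of Mehrbod et al. [1], whose method builds on neuron editing [2]. The model, the theorem, and the use of the interpolated population quantile function as an intermediate object are theirs. The simplest complete earlier proof known to us combines their argument with Reeve's short proof of Massart's inequality [5]. Reeve uses a continuous-time reverse martingale, Doob's maximal inequality, a saddle-point argument and a Pinsker-type inequality.

AQR estimates a one-dimensional optimal transport map, a problem surveyed in [6, Sec. 5.1]. Lalanne et al. [7] study a private estimator on a quantile grid and control its squared error through the largest quantile error. Integrating estimates for individual order statistics, as we do, is standard for empirical Wasserstein distances [8].

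Our tools have classical origins. Hoeffding's inequality gives Lemma 1 with an extra factor of 2 [9, Sec. 2.3.2]. We use the likelihood-ratio form of Chernoff's argument [10] and keep a factor that is usually discarded, and we claim no priority for this refinement. Applying Markov's inequality to the excess over a threshold is also a known device [11]. The factor $e$ that it costs is the one Mattner found for geometric means of dependent $p$-values (see [12]). The interpolation estimate in Step 2 is textbook material. Our contribution is to connect these tools through the level-set comparison of Lemma 2 so that the constants of [1] are preserved.

## 3. Finite-Sample Analysis

### 3.1 Setting and Main Result

**Setting and Notation.** We fix one neuron and omit its index. Its source activation $h^S$ has law $P$, distribution function $F_P$, density $f$ and quantile function $H=F_P^{-1}$. Its target activation is $h^T=k(h^S)$, with law $Q$, where $k$ is strictly increasing. The error of a map $T$ is
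$$\mathrm{MSE}(T)=\mathbb E\big[(T(h^T)-h^S)^2\big].$$
The map is held fixed in this expectation, so an estimated map has a random MSE.

**Regularity Assumptions.** As in [1], the support of $P$ is an interval on which $F_P$ is strictly increasing, and on this interval
$$f\in C^1,\qquad f\ge \underline f>0,\qquad |f'|\le L. \tag{1}$$
The upper bound on $f$ assumed in [1] is not needed.

**Practical AQR.** We observe $n_S$ i.i.d. draws from $P$ and $n_T$ i.i.d. draws from $Q$. The two samples may depend on each other in any way. The *sample quantile* of $n$ numbers at level $v\in[0,1]$ is the $m$-th smallest of them, where $m=\max(1,\lceil nv\rceil)$. Thus level $0$ gives the minimum, as in [1].

Let $\widetilde H$ be the piecewise-linear interpolant of the source sample quantiles at the knots $u_j=j/K$, $0\le j\le K$. Let $\widehat F_Q$ be the empirical distribution function of the target sample. The AQR map is
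$$T^{\mathrm{AQR}}=\widetilde H\circ\widehat F_Q .$$

**Theorem 1 (Finite-Sample AQR Error Bound [1]).** *Assume (1), and let $K,n_S,n_T\ge1$ and $\delta\in(0,1)$. With probability at least $1-2\delta$,*
$$\mathrm{MSE}(T^{\mathrm{AQR}})\le 3\left(\frac{L}{8\underline f^{3}}\right)^{2}K^{-4}+\frac{3}{\underline f^{2}}\,\varepsilon_S^2+\frac{3}{\underline f^{2}}\,\varepsilon_T^2,
\qquad \varepsilon_\bullet=\sqrt{\frac{\log(2/\delta)}{2n_\bullet}}. \tag{2}$$
*For fixed $\delta$, the three terms vanish at rates $O(K^{-4})$, $O(n_S^{-1})$ and $O(n_T^{-1})$.*

### 3.2 Proof Strategy and Key Lemmas

We first express the error in terms of uniform ranks. Lemma 1 then controls the sampling error at one level, and Lemma 2 passes this control to the composed map. We write $\lambda$ for Lebesgue measure on $[0,1]$ and $\|\cdot\|_2$ for the norm of $L^2(\lambda)$.

**Reduction to Ranks.** Multiplying source activations by $\underline f$ replaces $(\underline f,L)$ by $(1,L/\underline f^{2})$ and multiplies both sides of (2) by $\underline f^2$. We therefore assume $\underline f=1$. Since $H'=1/f(H)$ and $H''=-f'(H)/f(H)^3$, the function $H$ is increasing and 1-Lipschitz, with $|H''|\le L$. Its piecewise-linear interpolant $H_K$ at the knots is also increasing and 1-Lipschitz.

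Write the source sample as $H(U_\ell)$ and the target sample as $k(H(V_\ell))$, where each of $(U_\ell)$ and $(V_\ell)$ is an i.i.d. uniform sample on $[0,1]$. Let $A$ and $B$ be their respective sample quantile functions, and let $G$ be the empirical distribution function of $(V_\ell)$. Strict monotonicity gives
$$\widetilde H(u_j)=H(A(u_j)),\qquad \widehat F_Q\circ k\circ H=G.$$
Define the source, target and combined sampling errors by
$$X=\widetilde H-H_K,\qquad Y(v)=v-B(v),\qquad Z=\widetilde H\circ G-H_K .$$
Since $h^S$ is distributed as $H$ evaluated at a uniform point,
$$\sqrt{\mathrm{MSE}(T^{\mathrm{AQR}})}=\|\widetilde H\circ G-H\|_2\le\|Z\|_2+\|H_K-H\|_2. \tag{3}$$

**Lemma 1 (A Single Sample Quantile).** *Let $A$ be the sample quantile function of $n$ i.i.d. uniform points in $[0,1]$. For each $v\in[0,1]$ and $t>0$,*
$$\Pr\big(|A(v)-v|>t\big)\le e^{-2nt^2}.$$

*Proof.* The index $m$ defining $A(v)$ satisfies $m-1\le nv\le m$. Let $p_r(x)=\binom nr x^r(1-x)^{n-r}$ be the probability that exactly $r$ points fall in $[0,x]$. For $0<x<1$,
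$$\frac{d}{dx}\log\Big(p_r(x)\,e^{2n(x-v)^2}\Big)=\frac{r-nv}{x(1-x)}-n(x-v)\Big(\frac1{x(1-x)}-4\Big).$$
Since $x(1-x)\le\frac14$, this is nonpositive when $r<m$ and $x\ge v$, and nonnegative when $r\ge m$ and $x\le v$. Hence
$$\Pr(A(v)>v+t)=\sum_{r<m}p_r(v+t)\le e^{-2nt^2}\sum_{r<m}p_r(v),$$
$$\Pr(A(v)<v-t)=\sum_{r\ge m}p_r(v-t)\le e^{-2nt^2}\sum_{r\ge m}p_r(v).$$
If $v+t\ge1$ or $v-t\le0$, the corresponding probability is zero and its bound still holds. Add the two bounds and use $\sum_r p_r(v)=1$. ∎

**Lemma 2 (Level-Set Comparison).** *For every realization of the samples and all $s,t>0$,*
$$\lambda\{|Z|>s+t\}\le\lambda\{|X|\ge s\}+\lambda\{|Y|\ge t\}.$$

*Proof.* The function $\widetilde H$ is nondecreasing with values in $[H_K(0),H_K(1)]$. As $H_K$ is 1-Lipschitz, $-u\le Z(u)\le1-u$. Also, for $v\in(0,1)$, we have $G(u)\ge v$ exactly when $B(v)\le u$.

Suppose $Z(u)>s+t$, so that $v=u+t$ lies in $(0,1)$. If $G(u)\ge v$, then $Y(v)\ge t$. Otherwise $\widetilde H(v)\ge\widetilde H(G(u))$, and so $X(v)\ge Z(u)-t>s$. Translation preserves length, so
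$$\lambda\{Z>s+t\}\le\lambda\{X\ge s\}+\lambda\{Y\ge t\}.$$

Suppose $Z(u)<-s-t$, so that $v=u-t$ lies in $(0,1)$. If $G(u)<v$, then $Y(v)<-t$. Otherwise $\widetilde H(v)\le\widetilde H(G(u))$, and so $X(v)\le Z(u)+t<-s$. Thus
$$\lambda\{Z<-s-t\}\le\lambda\{X\le -s\}+\lambda\{Y\le -t\}.$$
Adding the two inequalities proves the lemma. ∎

**Intuition:** The map reads the source quantiles at the random level $G(u)$, which seems to require a bound valid at all levels at once. Monotonicity lets us replace $G(u)$ by the deterministic level $u\pm t$, where Lemma 1 is enough.

### 3.3 Proof of Main Theorem

We may assume $\delta<\frac12$, since otherwise there is nothing to prove.

**Step 1: Sampling Error.** Put $a=(2n_S)^{-1/2}$, $b=(2n_T)^{-1/2}$ and $c=\log(1/\delta)$. For $\sigma>0$, define
$$\psi_\sigma(x)=\Big(\frac{x^2}{\sigma^2}-c\Big)_+=\int_c^\infty\mathbf 1\{|x|>\sigma\sqrt y\}\,dy .$$
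This function is convex and nondecreasing in $|x|$. The integral is unchanged if $>$ is replaced by $\ge$. Apply Lemma 2 with $s=a\sqrt y$ and $t=b\sqrt y$, and integrate over $y\ge c$:
$$W:=\int_0^1\psi_{a+b}(Z)\,d\lambda\le\int_0^1\psi_a(X)\,d\lambda+\int_0^1\psi_b(Y)\,d\lambda. \tag{4}$$

By Lemma 1, for every $v$,
$$\mathbb E\,\psi_b(Y(v))\le\int_c^\infty e^{-y}\,dy=\delta .$$
At a knot, $|X(u_j)|\le|A(u_j)-u_j|$, so likewise $\mathbb E\,\psi_a(X(u_j))\le\delta$. Since $X$ is linear between knots and $\psi_a$ is convex, $\mathbb E\,\psi_a(X(v))\le\delta$ for every $v$.

Taking expectations in (4) gives $\mathbb EW\le2\delta$. By Markov's inequality, $W\le1$ with probability at least $1-2\delta$. On this event,
$$\|Z\|_2^2\le(a+b)^2(c+W)\le(a+b)^2\log(e/\delta). \tag{5}$$

**Step 2: Interpolation Error.** On $[u_j,u_{j+1}]$, put $w(u)=\frac L2(u-u_j)(u_{j+1}-u)$. Both functions $\pm(H-H_K)-w$ are convex and vanish at the endpoints, so $|H-H_K|\le w$. Therefore
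$$\|H_K-H\|_2^2\le K\,\frac{L^2}{4}\int_0^{1/K}x^2\Big(\frac1K-x\Big)^2dx=\frac{L^2}{120K^4}. \tag{6}$$

**Step 3: MSE Bound.** By (3), (5) and (6), with probability at least $1-2\delta$,
$$\sqrt{\mathrm{MSE}(T^{\mathrm{AQR}})}\le\sqrt{\frac8{15}}\cdot\frac{L}{8K^2}+\sqrt\rho\,\varepsilon_S+\sqrt\rho\,\varepsilon_T,
\qquad \rho=\frac{\log(e/\delta)}{\log(2/\delta)}. \tag{7}$$
Because $\delta<\frac12$, we have $\rho\le1+\frac{1-\log2}{\log4}<1.23$, and hence $\frac8{15}+2\rho<3$. The Cauchy–Schwarz inequality now gives
$$\mathrm{MSE}(T^{\mathrm{AQR}})\le3\left[\Big(\frac{L}{8K^2}\Big)^2+\varepsilon_S^2+\varepsilon_T^2\right],$$
which is (2) with $\underline f=1$. ∎

### 3.4 Comparison with the Earlier Proof

**What Is Removed:** The argument of [1] uses five lemmas. It is short once the sharp DKW inequality is granted, but that inequality carries all of the probabilistic work. Here that work is done in full by Lemma 1 and Step 1. One derivative and Markov's inequality take the place of the martingale, maximal inequality and saddle point of [5]. The uniform transfer from distribution-function error to quantile error is also unnecessary.

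**What Is Preserved:** The two samples are combined only through the deterministic inequality (4) and linearity of expectation. As in [1], no independence between them is required, and no relation among $K$, $n_S$ and $n_T$ is imposed.

## 4. Conclusion

We proved the finite-sample guarantee for AQR, with its original constants, from a pointwise tail bound and monotonicity. The earlier proof also yields a sup-norm bound as an intermediate step. That bound is not part of the theorem, and our argument does not recover it. For the mean squared error, uniform concentration is not needed.
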